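\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Deter, share or wait: a short proof for a cartel-fringe model\\
with a common fringe deposit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wiszniewska-Matyszkiel and Wrona study a resource cartel that faces linear
demand, a renewable substitute and a continuum of small firms pumping from one
deposit. They describe the cartel's best strategy in each of three classes:
deterring the fringe, sharing the market with it, and waiting for its
depletion. We give a short, self-contained proof of this characterization and
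correct the formulas for sharing. One pointwise inequality covers all three
classes and gives existence and uniqueness, without optimal control theory and
without their auxiliary restrictions on the parameters. We also show that the
best of the three strategies need not be optimal among all strategies. Under
one of their restrictions, a lower bound on the choke price, we solve the
unrestricted game too: the cartel deters for some time, possibly zero, and then
follows its best sharing strategy with whatever stock remains.
\end{abstract}

\section{Introduction}\label{s:intro}

Markets for oil and other nonrenewable resources are often described by a
cartel that influences the price and a fringe of producers too small to do so.
When the small producers draw on one deposit, none of them gains by leaving oil
in the ground. Their supply then responds only to the current price, and the
cartel has to decide whether to keep them out, to sell alongside them, or to
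let them run dry first.

The scarcity rent of an exhaustible resource goes back to \citet{Hotelling},
and the cartel-fringe model to \citet{Salant}. Versions with the cartel as a
Stackelberg leader were studied by \citet{Gilbert}, \citet{Newbery} and
\citet{Groot}. \citet{Hoel} showed that a monopolist facing a perfect
substitute ends with a phase of limit pricing, and \citet{AD} studied limit
pricing under inelastic demand. \citet{BMW} combined a cartel, a fringe and a
renewable substitute.

\citet{WW}, cited below as WW, replaced the fringe in the last model by a
continuum of firms with bounded capacities and a common deposit. Their main
result is a characterization spread over their Propositions 1--9 and their
Section 4.5. It says that the fringe is myopic, and it gives the optimal
extraction, depletion time and profit of the cartel in the classes Deter, Share
and Wait. The cartel's optimal strategy is defined there as the best of these
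three. The proof uses a decomposition theorem for large games \citep{WM14}, an
existence theorem for optimal controls and two versions of the Pontryagin
Maximum Principle. It solves each phase separately, joins the phases by a
transversality condition, and then needs further estimates to find the
depletion time. We know of no other proof.

In this paper, we treat the three classes as one problem: a seller with a
finite stock faces a price ceiling and a rival supply that is known in advance.
We charge a rent for the stock, maximize at each instant the minimum of a line
and a parabola, and choose the rent so that the stock is used up. This is the
entire proof of Theorem~\ref{t:main}. The phases are read off from one formula,
so nothing has to be joined. Some formulas printed in WW for the class Share
are incorrect, and we prove the corrected ones. We also prove that each class
is the best one for suitable parameters, a question that WW examine
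numerically. A separate result, Theorem~\ref{t:all}, removes the restriction to
three classes when the choke price is high enough. It is not needed for the
characterization of WW.

The ingredients are classical. That a maximizer of the Lagrangian which uses up
the resource is optimal is the sufficiency principle of \citet{Everett}, and
our multiplier is Hotelling's rent. The reason for myopia is that of
\citet{WM02,WM14}, although we prove what we need directly. WW already observe
that deterrence resembles limit pricing at the fringe's cost.
Theorem~\ref{t:all} uses the rearrangement idea of pairing larger terms with
larger weights \citep[Chapter X]{HLP}.

Section~\ref{s:model} sets up the game and Section~\ref{s:disc} lists the
differences from the statements of WW. Section~\ref{s:analysis} contains the
results and their proofs, except for the proof of Theorem~\ref{t:all}, which is
in the Appendix.

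\section{Formulation of the model}\label{s:model}

The cartel has a stock $S_0^c>0$ and a unit cost $k^c$. Its \emph{strategy} is
a measurable function $q:\mathbb R_+\to[0,M^c]$ with
$\int_0^\infty q\,dt\le S_0^c$.

The fringe firms $i\in[0,1]$ have a unit cost $k^f$ and a common stock
$S_0^f>0$. Firm $i$ extracts at a rate $q_i(t)\in[0,m_i]$, jointly measurable
in $(i,t)$. The total capacity $M^f=\int_0^1m_i\,di$ is positive and finite.
The supply of the fringe and its remaining stock are
\[
 Q(t)=\int_0^1q_i(t)\,di,\qquad S^f(t)=S_0^f-\int_0^tQ(u)\,du,
\]
and no firm can extract when $S^f(t)=0$.

A perfect substitute is available at price $b$, so the market price is
\[
 p(t)=\min\{b,\ \alpha-\beta(q(t)+Q(t))\}.
\]
The cartel and firm $i$ maximize, respectively,
\[
 \int_0^\infty e^{-rt}(p(t)-k^c)q(t)\,dt
 \qquad\text{and}\qquad
 \int_0^\infty e^{-rt}(p(t)-k^f)q_i(t)\,dt .
\]
Throughout, $\beta,r>0$ and $k^c<k^f<b<\alpha$. Demand at the prices $b$ and
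$k^f$ is denoted by
\[
 L=\frac{\alpha-b}{\beta},\qquad D=\frac{\alpha-k^f}{\beta},
\]
so $0<L<D$. We assume $M^c\ge D$, which makes deterrence feasible. We write
$[x]_0^m=\min\{m,\max\{0,x\}\}$ and identify functions that agree almost
everywhere.

\begin{definition}\label{d:eq}
A \emph{reaction} to $q$ is a fringe profile in which almost every firm
maximizes its payoff, given $q$ and the strategies of the other firms. A
\emph{Stackelberg equilibrium} is a pair consisting of a cartel strategy and a
reaction to it that maximizes the cartel's payoff among all such pairs.
\end{definition}

\section{Discussion of assumptions and statements versus previous work}
\label{s:disc}

\paragraph{Parameters.}
WW assume $M^f>L$ in their Section 2 and $M^f<L$ in their Section 4.4.3. We
need neither. Their conditions $2b-k^c\le\alpha$ and $2k^f-k^c\le\alpha$, and
their condition on the stocks, are not needed in Theorem~\ref{t:main}. They
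simplify its formula, as Corollary~\ref{c:explicit} shows.

\paragraph{Indifferent firms.}
WW take the reaction to be empty when $D-M^f<q(t)<D$. Under
Definition~\ref{d:eq} there is a reaction: the price is $k^f$ and the
indifferent fringe uses part of its capacity. We allow these rates. If
$M^f\le D$, as the convention of WW requires for a reaction to $q(t)=0$ to
exist, none of our optimal strategies uses them while the fringe has oil. Our
optimality results therefore hold under that convention as well.

\paragraph{Formulas for sharing.}
Propositions 6, 7 and 9 of WW use the rent $(b-k^c)e^{-r(T^f+T^c)}$, where
$T^f$ and $T^c$ are the two depletion times. The correct value is
$(b-k^c)e^{-rT^c}$, which is also what WW find in the final phase. The extra
factor arises because a terminal payoff already discounted to time $0$ is
discounted again. In addition, the sharing rate has to be truncated at $D-M^f$,
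and in the profit margin in their Section 4.5.2 the term $\beta M^f$ should
carry a minus sign. These corrections affect the numerical comparisons. In
particular, Wait cannot beat Share when $M^f<L$, contrary to an example in
their Section 4.6; see Proposition~\ref{p:compare}.

\paragraph{Solution concept.}
Definition 1 of WW lets the cartel use any strategy, whereas their Definition 3
and their computations restrict it to three classes. The two problems can have
different solutions. We treat the restricted one first and the unrestricted one
in Section~\ref{s:all}.

\section{Analysis}\label{s:analysis}

\subsection{The reaction of the fringe}

\begin{proposition}\label{p:fringe}
Every cartel strategy $q$ has a reaction. For a fringe profile, the following
are equivalent:
\begin{enumerate}
\item[(i)] it is a reaction to $q$;
\item[(ii)] at almost every $t$ with $S^f(t)>0$, it is a Nash equilibrium of
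the one-shot game with payoffs $(p-k^f)q_i$;
\item[(iii)] at almost every $t$ with $S^f(t)>0$, we have
$Q(t)=[D-q(t)]_0^{M^f}$.
\end{enumerate}
\end{proposition}

\begin{proof}
A single firm changes neither $p$ nor $S^f$. So its strategy is optimal if and
only if, at almost every $t$ with $S^f(t)>0$, it extracts $m_i$ when $p(t)>k^f$
and nothing when $p(t)<k^f$. This is also its one-shot best response, and
Fubini's theorem gives (i)$\Leftrightarrow$(ii).

Since $b>k^f$, the sign of $p-k^f$ is that of $D-q-Q$. Hence (ii) says that
$Q=M^f$ if $Q<D-q$, and $Q=0$ if $Q>D-q$. Exactly one $Q\in[0,M^f]$ has this
property, namely the one in (iii). To obtain a reaction, let firm $i$ extract
$(m_i/M^f)[D-q(t)]_0^{M^f}$ until the deposit is empty.
\end{proof}

Thus the Stackelberg equilibria are the same as with myopic followers. By
(iii), $q$ determines $Q$, so we may write the cartel's payoff as $J(q)$. Put
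\[
 M=\min\{M^f,D\},\qquad T^f=S_0^f/M .
\]
Replacing $M^f$ by $M$ does not change (iii), and $T^f$ is the earliest time at
which the fringe can deplete its deposit.

\subsection{Classes of cartel strategies}

\begin{enumerate}
\item \textbf{Deter:} $q\ge D$ until the cartel's stock is exhausted. Until
then, $Q=0$ and $p\le k^f$.
\item \textbf{Share:} $q\le D-M$ on $[0,T^f)$. Then $Q=M$ before $T^f$ and
$Q=0$ afterwards. Either side may deplete first.
\item \textbf{Wait:} $q=0$ on $[0,T^f)$. The fringe behaves as in Share.
\end{enumerate}
We allow zero rates in Share, so it contains Wait. For $M<L$, the case in which
WW solve Share, the optimum below is positive until depletion, and this
convention makes no difference.

To each class we assign a price ceiling $\bar p$, a rival supply $\bar Q(t)$
and a bound $m(t)$. For $t\ge T^f$ we set $\bar Q(t)=0$ and $m(t)=M^c$. The
remaining values are as follows.
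\begin{center}
\begin{tabular}{lccc}
\toprule
Class & $\bar p$ & $\bar Q(t)$ for $t<T^f$ & $m(t)$ for $t<T^f$\\
\midrule
1. Deter & $k^f$ & $0$ & $M^c$\\
2. Share & $b$ & $M$ & $D-M$\\
3. Wait & $b$ & $M$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The cartel's optimal strategies and depletion times}

\begin{theorem}\label{t:main}
Fix one of the three classes. For $T\ge0$, let $\gamma=(\bar p-k^c)e^{-rT}$,
\[
 \kappa(t)=\frac{\alpha-\bar p}{\beta}-\bar Q(t),\qquad
 z(t)=\frac{\alpha-\beta\bar Q(t)-k^c-\gamma e^{rt}}{2\beta},
\]
and
\begin{equation}\label{e:q}
 q_T(t)=
 \begin{cases}
  \bigl[\max\{\kappa(t),z(t)\}\bigr]_0^{m(t)}&\text{for }t<T,\\
  0&\text{for }t\ge T.
 \end{cases}
\end{equation}
There is a finite $T$ with $\int_0^\infty q_T\,dt=S_0^c$. For any such $T$, the
strategy $q_T$ is the unique maximizer of $J$ in the class.
\end{theorem}

\begin{proof}
The integral of $q_T$ vanishes at $T=0$ and is continuous in $T$ by dominated
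convergence. It is at least $L(T-T^f)$, since $q_T\ge L$ on $[T^f,T)$. So it
takes the value $S_0^c$. Fix such a $T$.

The strategy $q_T$ belongs to the class: we have $q_T\le m$, and in Deter
$q_T\ge D$ on $[0,T)$. Every strategy $q$ in the class satisfies $q\le m$, and
by Proposition~\ref{p:fringe} it sells at the price
$\min\{\bar p,\alpha-\beta(\bar Q+q)\}$ whenever it sells at all. Therefore
\begin{equation}\label{e:J}
 J(q)=\int_0^\infty e^{-rt}g_t(q(t))\,dt+\gamma\int_0^\infty q\,dt,
\end{equation}
where
\[
 g_t(x)=\bigl(\min\{\bar p,\ \alpha-\beta(\bar Q(t)+x)\}
        -k^c-\gamma e^{rt}\bigr)\,x,\qquad x\ge0 .
\]
For $x\le\kappa(t)$, the function $g_t$ is a line of slope
$(\bar p-k^c)(1-e^{r(t-T)})$. For $x\ge\kappa(t)$, it is a concave parabola
with vertex at $z(t)$, lying below that line.

If $t>T$, the slope is negative, so $g_t(x)<0=g_t(0)$ for all $x>0$. If $t<T$,
the slope is positive, so $g_t$ strictly increases up to
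$\max\{\kappa(t),z(t)\}$ and strictly decreases afterwards. In both cases
$q_T(t)$ is the unique maximizer of $g_t$ on $[0,m(t)]$.

Hence $q_T$ is the unique maximizer of the first term in \eqref{e:J}. It also
maximizes the second, because $\gamma>0$ and $q_T$ uses the whole stock.
\end{proof}

For class $j=1,2,3$, write $q^*_j$ for the optimal strategy, $T_j$ and
$\gamma_j$ for the corresponding constants, and $\pi_j=J(q^*_j)$. Put
$A=\alpha-\beta M-k^c$. The statements of WW about individual phases are
special cases of \eqref{e:q}.

\begin{corollary}\label{c:explicit}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{Order of depletion.} We always have $T_3>T^f$. If
$(D-M)T^f<S_0^c$, then also $T_2>T^f$.

\item[(b)] \emph{Final phase.} Let $j\in\{2,3\}$ and $T_j>T^f$. The cartel
depletes at $T_j$, and there is $\bar t\in[T^f,T_j)$ such that $q^*_j>L$ on
$[T^f,\bar t)$, while $q^*_j=L$ and $p=b$ on $[\bar t,T_j)$. If
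$2b-k^c\le\alpha$, then $\bar t=T^f$.

\item[(c)] \emph{Deter.} If $2k^f-k^c\le\alpha$, then $q^*_1=D$ and $p=k^f$
until $T_1=S_0^c/D$, and
\[
 \pi_1=\frac{(k^f-k^c)D}{r}\bigl(1-e^{-rS_0^c/D}\bigr).
\]

\item[(d)] \emph{Wait.} If $2b-k^c\le\alpha$, then $T_3=T^f+S_0^c/L$ and
\[
 \pi_3=\frac{(b-k^c)L}{r}\,e^{-rT^f}\bigl(1-e^{-rS_0^c/L}\bigr).
\]

\item[(e)] \emph{Share.} Let $T_2>T^f$. On $[0,T^f)$,
\[
 q^*_2(t)=\Bigl[\max\Bigl\{L-M,\ \frac{A-\gamma_2e^{rt}}{2\beta}\Bigr\}
          \Bigr]_0^{D-M},
 \qquad \gamma_2=(b-k^c)e^{-rT_2},
\]
and $p<b$ on this interval if $\gamma_2e^{rT^f}\le2b-k^c-\alpha+\beta M$. If
$2b-k^c\le\alpha$ and no bound is active, so that
$q^*_2(t)=(A-\gamma_2e^{rt})/(2\beta)$ on $[0,T^f)$, then
\begin{align*}
 S_0^c&=\frac{AT^f}{2\beta}-\frac{\gamma_2(e^{rT^f}-1)}{2\beta r}
        +L(T_2-T^f),\\
 \pi_2&=\frac{A^2(1-e^{-rT^f})-\gamma_2^2(e^{rT^f}-1)}{4\beta r}
        +\frac{(b-k^c)L}{r}\bigl(e^{-rT^f}-e^{-rT_2}\bigr).
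\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
Before $T^f$, the cartel extracts nothing in Wait and at most $(D-M)T^f$ in
Share. This gives (a).

In (b), on $[T^f,T_j]$ we have $\kappa=L$, while $z$ strictly decreases to
$z(T_j)=L/2$. This gives $\bar t$. Whenever $\bar Q=0$ and
$2\bar p-k^c\le\alpha$, we have $z<(\alpha-k^c)/(2\beta)\le\kappa$. This proves
the rest of (b) and shows that the rates in (c) and (d) are constant. The
depletion times and profits follow by integration.

In (e), the condition on $\gamma_2$ gives $z(t)>L-M$ for $t<T^f$, hence
$q^*_2+M>L$ and $p<b$. When $q^*_2=z$, the margin $p-k^c$ is
$(A+\gamma_2e^{rt})/2$, so the current profit is
$(A^2-\gamma_2^2e^{2rt})/(4\beta)$. Integrating the rate and the discounted
profit gives the two equations.
\end{proof}

The optimal strategy in the sense of WW is thus whichever of
$q^*_1,q^*_2,q^*_3$ has the largest profit. This completes the proof of their
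characterization.

\subsection{Comparison of profits between the classes}

\begin{proposition}\label{p:compare}
\leavevmode
\begin{enumerate}
\item[(a)] We have $\pi_2\ge\pi_3$. Equality, which means $q^*_2=q^*_3$, holds
if and only if $M=D$ or $A\le\gamma_3$. Either condition implies $M>L$.
\item[(b)] Fix all parameters except $r$. For all small $r>0$, the strategy
$q^*_2$ is the unique maximizer of $J$ among all strategies. It belongs to Wait
if $M>L$, and it is positive until depletion if $M\le L$.
\item[(c)] Fix all parameters except $r$. If $(b-k^c)(D-M)<(k^f-k^c)D$, then
$\pi_1>\pi_2$ for all large $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Wait is contained in Share, and the two classes coincide if $M=D$. Let
$M<D$, and note that $A<b-k^c$ is equivalent to $M>L$. If $A\le\gamma_3$, then
$M>L$, and formula \eqref{e:q} for Share with $T=T_3$ vanishes on $[0,T^f)$. So
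it gives $q^*_3$, and $q^*_2=q^*_3$. Conversely, $q^*_2=q^*_3$ implies
$T_2=T_3$ and $z(0)\le0$, that is, $A\le\gamma_3$.

(b) Since $T_2,T_3\le T^f+S_0^c/L$, both $\gamma_2$ and $\gamma_3$ tend to
$b-k^c$ as $r\to0$. The second claim follows from (a) if $M>L$, and from
\eqref{e:q} if $M\le L$. For the first, take $r$ so small that
$\gamma_2>k^f-k^c$. Let $g_t$ be the function used for Share, and let $q$ be
any strategy, with resulting price $p$. If $t<T^f$ and $q(t)>D-M$, then
$p(t)\le k^f$, so $(p(t)-k^c-\gamma_2e^{rt})q(t)<0=g_t(0)$. At all other times,
$q(t)\le m(t)$ and $Q(t)\ge\bar Q(t)$, so the same expression is at most
$g_t(q(t))$. It is therefore at most $g_t(q^*_2(t))$ almost everywhere, with
equality only where $q(t)=q^*_2(t)$. Integrate as in \eqref{e:J}.

(c) Let $r\to\infty$ in the bounds
\[
 r\pi_1\ge(k^f-k^c)D\bigl(1-e^{-rS_0^c/D}\bigr),\qquad
 r\pi_2\le(b-k^c)\bigl(D-M+M^ce^{-rT^f}\bigr).\qedhere
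\]
\end{proof}

\subsection{Strategies outside the three classes}\label{s:all}

If $M<D$, deterring until depletion is never a Stackelberg equilibrium. To see
this, interrupt $q^*_1$ when a stock $\varepsilon$ remains, and sell that stock
at the rate $v=(D-M)/2$. The price is then at least
$p_v=\min\{b,\alpha-\beta(M+v)\}>k^f$. Discounted to the time of interruption,
the stock now earns at least $\varepsilon(p_v-k^c)e^{-r\varepsilon/v}$, instead
of at most $\varepsilon(k^f-k^c)$. For small $\varepsilon$ this is a gain.

So in Proposition~\ref{p:compare}(c) with $M<D$, the best of the three
strategies is not an equilibrium in the sense of Definition~\ref{d:eq}. Under
the condition of Corollary~\ref{c:explicit}(c), one switching time repairs
this.

Let $P=(k^f-k^c)D$. Let $W(x)$ be the optimal profit in Share when the cartel's
stock is $x$, as given by Theorem~\ref{t:main}, with $W(0)=0$. For
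$s\in[0,S_0^c/D]$, let $q^{(s)}$ extract $D$ on $[0,s)$ and then start the
optimal Share strategy for the stock $S_0^c-Ds$. The fringe deposit is intact
at time $s$, so
\[
 J(q^{(s)})=\Phi(s):=\frac Pr(1-e^{-rs})+e^{-rs}W(S_0^c-Ds).
\]

\begin{theorem}\label{t:all}
If $2k^f-k^c\le\alpha$, then a Stackelberg equilibrium exists. The equilibrium
strategies of the cartel are exactly the strategies $q^{(s)}$ for which $s$
maximizes $\Phi$ on $[0,S_0^c/D]$.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:all}.
\end{proof}

Under this hypothesis, $\Phi(0)=\pi_2$ and $\Phi(S_0^c/D)=\pi_1$. Comparing the
three classes therefore amounts to comparing the two endpoint values of $\Phi$.
In particular, if $\pi_1>\pi_2$, every equilibrium begins with a period of
deterrence.

\subsection{Feedback information structure}

Finally, we recover Proposition 10 of WW. Let strategies depend on time and on
both current stocks, and admit the profiles that generate a unique feasible
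trajectory.

\begin{proposition}
For every initial state, the extraction paths generated by a feedback
Stackelberg equilibrium form an open-loop Stackelberg equilibrium.
\end{proposition}

\begin{proof}
A deviation by one fringe firm changes neither stock, so it changes no other
player's extraction. Hence Proposition~\ref{p:fringe} applies along the
realized trajectory, and the cartel earns $J(q)$, where $q$ is its realized
path. The cartel can realize any open-loop strategy by a feedback rule that
ignores the state while its stock lasts. The rule at the end of the proof of
Proposition~\ref{p:fringe} is a feedback reaction to it. So in equilibrium $q$
maximizes $J$.
\end{proof}

\section{Conclusions}

Within each of the classes Deter, Share and Wait, the cartel knows in advance
what the fringe will supply while the cartel is selling. Different dates are
then linked only by the cartel's own stock, and one rent accounts for this
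link. That is why a single formula gives all the phases and depletion times.
Outside these classes, the cartel can also move the fringe's depletion date.
When $2k^f-k^c\le\alpha$, this adds only one number to the problem: the length
of an initial period of deterrence.

\appendix
\section{Proof of Theorem \ref{t:all}}\label{a:all}

Removing the last $\delta$ units from a Share strategy costs at most
$(b-k^c)\delta$. Hence the nondecreasing function $W$ is continuous, and $\Phi$
attains its maximum. It remains to find, for each strategy $q$, an $s$ such
that $J(q)\le\Phi(s)$, with equality only if $q=q^{(s)}$.

We may take $q$ to be Borel. Let $\tau\in[T^f,\infty]$ be the fringe's
depletion time under $q$, and let $f=(p-k^c)q$ be the current profit. For
$x\in[0,D-M]$, put
\[
 R(x)=\bigl(\min\{b,\alpha-\beta(M+x)\}-k^c\bigr)x,
\]
and let $\hat x$ maximize $R$. By Proposition~\ref{p:fringe}, before $\tau$ we
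have
\begin{equation}\label{e:f}
 f=
 \begin{cases}
  R(q)&\text{if }q\le D-M,\\
  (k^f-k^c)q\le P&\text{if }D-M\le q\le D,\\
  P+(q-D)(k^f-k^c-\beta q)<P&\text{if }q>D.
 \end{cases}
\end{equation}
The last inequality uses $k^f-k^c\le\beta D$, which is the hypothesis of the
theorem.

\paragraph{Case 1: $R(\hat x)\ge P$.}
Here we remove all deterrence. Replace $q$ by the smaller rate $\hat x$ on
$E=\{t<\tau:q(t)>D-M\}$. The result $q'$ belongs to Share. The new fringe
supply is at most $M$ on $E$. Outside $E$ it is at most the old supply, since
$T^f\le\tau$. By \eqref{e:f}, the current profit falls nowhere, so
$J(q)\le J(q')\le\Phi(0)$. If equality holds, then $q'=q^*_2$, which uses the
whole stock. Then $E$ is null and $q=q^{(0)}$.

\paragraph{Case 2: $R(\hat x)<P$.}
Here we move all deterrence to the beginning. Define functions $w,v,\rho$ by
\[
 \begin{array}{llll}
 w=Q/M, & v=\min\{q,D-M\}, & \rho=R(v) & \text{on }[0,\tau),\\[2pt]
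 w=1,   & v=q,             & \rho=f    & \text{on }[\tau,\infty).
 \end{array}
\]
Checking the three cases of \eqref{e:f} gives
\begin{equation}\label{e:split}
 q\ge(1-w)D+wv,\qquad f\le(1-w)P+w\rho .
\end{equation}
Both inequalities are strict where $t<\tau$ and $q>D$, and both are equalities
elsewhere. Set
\[
 s=\int_0^\infty(1-w)\,dt\le\frac{S_0^c}{D},\qquad
 \sigma(t)=\int_0^tw(u)\,du .
\]
The function $\sigma$ is Lipschitz, nondecreasing and onto $\mathbb R_+$, and
$\sigma(t)<T^f$ exactly when $t<\tau$. Let
$\tilde v(u)=v(\min\{t:\sigma(t)=u\})$. Then $\tilde v\le D-M$ on $[0,T^f)$.
Also $\tilde v(\sigma(t))=v(t)$ wherever $\sigma'(t)>0$, hence almost
everywhere on $\{w>0\}$. The substitution $u=\sigma(t)$ and \eqref{e:split}
give
\[
 \int_0^\infty\tilde v\,du=\int_0^\infty wv\,dt\le S_0^c-Ds,\qquad
 \int_0^\infty e^{-r\sigma(t)}w\rho\,dt=J(\tilde v)\le W(S_0^c-Ds).
\]
The delay $\Delta(t)=s+\sigma(t)-t=\int_t^\infty(1-w)\,du$ is nonnegative and
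vanishes for $t\ge\tau$. For $t<\tau$ we have $P-\rho>0$. Consequently,
\begin{align*}
 \frac Pr-J(q)
 &\ge\int_0^\infty e^{-rt}\,w\,(P-\rho)\,dt\\
 &\ge\int_0^\infty e^{-r(s+\sigma(t))}\,w\,(P-\rho)\,dt\\
 &\ge e^{-rs}\Bigl(\frac Pr-W(S_0^c-Ds)\Bigr)=\frac Pr-\Phi(s).
\end{align*}

Suppose that all three inequalities are equalities. The second forces $w=0$
almost everywhere on the initial interval $\{\Delta>0\}$. Outside this interval
$w=1$ almost everywhere, so the interval is $[0,s)$. Thus $q\ge D$ before $s$,
and $q(t)=\tilde v(t-s)$ after $s$. The first equality now gives $q=D$ before
$s$. The third, with the uniqueness in Theorem~\ref{t:main}, makes $\tilde v$
the optimal Share strategy for the stock $S_0^c-Ds$ (the zero strategy if that
stock is zero). Hence $q=q^{(s)}$. \qed

\end{document}
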